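# Local minimization subject to bound and linear equality constraints: a condition-free quasi-polynomial bound under random perturbation of the costs and the bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a nonconvex function with bounded, Lipschitz continuous Hessian over a bounded set defined by simple bounds and linear equations. The linear term of the objective and the bounds are subject to a random perturbation, for instance Gaussian, of relative size $\sigma$. We describe a randomized algorithm which, with probability at least $1-\delta$ when the problem is feasible, finds a strict local minimizer of the perturbed problem, certified by strict complementarity and second-order sufficiency. In $n$ variables it requires the exact solution of $(2n/\sigma\delta)^{O(\log^3 2n)}$ convex subproblems. The constraint matrix is arbitrary and is not perturbed. No constraint qualification is assumed, and no condition number enters the bound. For quadratic programs the subproblems are linear and convex quadratic programs, and the result also holds when the right-hand side is perturbed instead of the bounds.

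## 1 Introduction: the problem and the algorithm

### 1.1 The problem

We are concerned with the problem

$$
\text{minimize } f_d(x)\stackrel{\rm def}{=}f(x)+\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\ge l, \tag{1.1}
$$

where $x\in\mathbf R^n$ and $f$ need not be convex. We call $d=(c,l)$ the *data*. We write $g$ and $H$ for the gradient and Hessian of $f$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm.

A feasible point $x$, with slack $s=x-l$, is a *certified minimizer* if two conditions hold. First, there is a vector $z\ge0$ such that

$$
g(x)+c-z\in\operatorname{range}(A^T),\qquad \langle s,z\rangle=0,\qquad s+z>0. \tag{1.2}
$$

Second, $H(x)$ is positive definite on $\{v\mid Av=0,\ v_i=0\text{ whenever }s_i=0\}$. Such a point is a strict local minimizer (Fiacco and McCormick, 1968).

Conn, Gould and Toint (1996) proposed a primal-dual method for this class of problems, motivated in part by the difficulties that degeneracy causes for active set methods. They proved that its first-order residuals tend to zero along a subsequence. On nonconvex quadratic programs they observed that reaching second-order sufficiency could take very many iterations. They also asked what primal-dual information contributes globally when the problem is not convex. This leads to the question studied here. How much work is needed to reach a certified minimizer, if nothing is assumed about the degeneracy or the conditioning of the constraints?

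The worst case is discouraging, even for quadratic $f$. Recognizing a local minimizer is NP-hard (Murty and Kabadi, 1987), and so is finding one over a polytope (Ahmadi and Zhang, 2022). Finding a first-order point over a box is CLS-complete (Fearnley, Goldberg, Hollender and Savani, 2024). Interior point methods reach approximate criticality in a number of iterations polynomial in the inverse of the tolerance (Ye, 1998, Haeser, Liu and Ye, 2019), but the resulting point need not be near a minimizer.

On the other hand, strict complementarity and second-order sufficiency hold for almost all perturbations of the cost and of the constraints (Spingarn and Rockafellar, 1979). The smoothed analysis of Spielman and Teng (2004) is the natural way to make such a statement quantitative. It has been applied to interior point methods for linear programming (Spielman and Teng, 2003, Dunagan, Spielman and Teng, 2011) and to low-rank quasi-concave minimization over integral polytopes (Kelner and Nikolova, 2007). It has also been applied to local search for maximum cuts (Etscheid and Röglin, 2017, Angel, Bubeck, Peres and Wei, 2017), and to convex or gradient dominated smooth functions (Cortild and Cartis, 2026). We know of no published smoothed bound subexponential in $n$ for finding a local minimizer of a general quadratic program.

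We make the following assumptions.

**AS1.** $f$ is twice continuously differentiable, with $\|H(x)\|\le1$ and $\|H(x)-H(x')\|\le\|x-x'\|$ on $\mathbf R^n$.

**AS2.** $f(0)=0$ and $g(0)=0$.

**AS3.** The data $d$ are random and *$\sigma$-spread* for a known $\sigma\in(0,1]$. This means that $|\Pr(d\in E)-\Pr(d+v\in E)|\le\|v\|/\sigma$ for every vector $v$ and Borel set $E$.

AS2 merely places the linear part of the objective in $c$. AS3 holds for a Gaussian vector with arbitrary mean and covariance at least $\sigma^2I$. The algorithm sees $d$, but not its mean.

We say that $d$ is *normalized* if $\|c\|\le1$, $\|l\|_\infty\le1$, and the feasible set is a nonempty subset of the unit ball. This convention and the constants in AS1 fix the units in which $\sigma$ is measured (see Section 3.2). Nothing else is assumed about $A$ and $b$.

Our main result, Theorem 8, states that $(2n/\sigma\delta)^{O(\log^3 2n)}$ convex subproblems suffice to find a certified minimizer for normalized data, except on an event of probability at most $\delta$. We work in real arithmetic and count subproblems solved exactly, by any fixed measurable rule. The minimizer is that of the problem actually presented: the algorithm does not choose the perturbation.

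The proof draws on three earlier ideas. That perturbation makes near ties unlikely underlies the results of Spielman and Teng (2003) and Beier and Vöcking (2006). Costs that follow a random walk were used in online prediction by Devroye, Lugosi and Neu (2013). That the central path gives componentwise bounds on primal and dual solutions is basic to the method of Vavasis and Ye (1996). Here we use bounds of the same kind to decide how accurately each cost and each simple bound should be read. This is what keeps the conditioning of $A$ out of the result.

### 1.2 The merit function

Our merit function is the envelope of Moreau (1965),

$$
\phi(y,d)=\min\{f_d(x)+\|x-y\|^2\mid Ax=b,\ x\ge l\}. \tag{1.3}
$$

By AS1, the Hessian of this subproblem lies between $I$ and $3I$. A *state* is a quadruple $(y,d,x,z)$ in which $x$ solves (1.3) and $z$ is any associated multiplier. Thus

$$
g(x)+c+2(x-y)-z\in\operatorname{range}(A^T),\qquad s=x-l\ge0,\quad z\ge0,\quad\langle s,z\rangle=0. \tag{1.4}
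$$

The *active set* of the state is $\{i\mid s_i=0\}$.

We shall use the standard facts that $\nabla_y\phi=2(y-x)$, that $\nabla_c\phi=x$, and that $\phi$ is convex in $l$ with subgradient $z$. Expanding the square in (1.3) gives

$$
\phi\big(y+\tfrac12\xi,(c+\xi,l)\big)=\phi\big(y,(c,l)\big)+\langle\xi,y\rangle+\tfrac14\|\xi\|^2. \tag{1.5}
$$

Consider now two states, the second marked by primes, and let $\Delta$ denote the difference between them. Subtract their conditions (1.4) and take the inner product with $\Delta x$, which lies in the nullspace of $A$. Since $\langle\Delta s,\Delta z\rangle=-\langle s,z'\rangle-\langle s',z\rangle$, AS1 yields

$$
\langle s,z'\rangle+\langle s',z\rangle+\|\Delta x\|^2\le\langle\Delta l,\Delta z\rangle+\langle\Delta x,2\Delta y-\Delta c\rangle. \tag{1.6}
$$

### 1.3 Cells and exits

The algorithm works on levels $k=0,\dots,K$, where $K=3+\lfloor\log_2n\rfloor$. Given $\delta\in(0,1)$, define $\epsilon$ by

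$$
1/\epsilon=\lceil10^6n^{10}/(\sigma\delta)^2\rceil. \tag{1.7}
$$

Starting from $r_{-1}=r_0=1/\epsilon$, set

$$
\gamma_k=\epsilon^{5k+1}r_k,\quad r_{k+1}=\frac{\epsilon^3\gamma_kr_k}{r_{k-1}},\quad \tau_k=\epsilon\gamma_kr_k,\quad \mu_k=\frac{r_k^2}{\epsilon},\quad N_k=\frac{\tau_k}{\epsilon\tau_{k+1}}, \tag{1.8}
$$

where the formula for $\mu_k$ also applies to $k=-1$. All these quantities are integer powers of $\epsilon$. The radii $r_k$ are non-increasing, $\gamma_k\le\epsilon r_k$, and $\tau_k\le\epsilon^2r_k^2\le\mu_k$. Substitution gives

$$
r_{k+1}\le\epsilon^3\gamma_k,\qquad \mu_{k+1}\mu_{k-1}=\epsilon^2\tau_k^2,\qquad N_k\gamma_{k+1}^2=\epsilon^4\gamma_k^2. \tag{1.9}
$$

Moreover $r_2=\epsilon^{16}$, $\gamma_2=\epsilon^{27}$, and $r_k^2/\gamma_k$ decreases for $k\ge2$. Hence

$$
r_k^2\le\epsilon^5\gamma_k\qquad(k\ge2). \tag{1.10}
$$

When the level is clear we omit the index $k$, and mark quantities of level $k+1$ by a plus sign.

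A *cell of level $k$* consists of a closed ball $\mathcal B$ with centre $y_0$ and radius $r$, a box $Q$ of data with centre $d_0$, and two positive vectors $\bar s$ and $\bar z$. Its *states* are those with $y\in\mathcal B$ and $d\in Q$. We require the following.

**C1.** Problem (1.1) is feasible for every $d\in Q$, and every state of the cell satisfies $s\le\bar s$ and $z\le\bar z$.

**C2.** $\bar s_i\bar z_i=\mu_{k-1}$ for every $i$.

**C3.** The sides of $Q$ along $l_i$ and $c_i$ have respective lengths

$$
\alpha_i=\tau/\bar z_i\qquad\text{and}\qquad\beta_i=\tau/\bar s_i+\epsilon\gamma. \tag{1.11}
$$

Let $(y_0,d_0,x_0,z_0)$ be a state at the centre of the cell, with slack $s_0$. The cell is *critical* if $\|x_0-y_0\|<r$. A point $y\in\mathcal B$ is an *exit* from the cell if

$$
\phi(y,d_0)-\phi(y_0,d_0)\le\gamma\left(\|y-y_0\|-\tfrac14r\right). \tag{1.12}
$$

An exit therefore either decreases the merit function appreciably, or moves a long way without increasing it much.

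### 1.4 The primal-dual scaling

To pass from one level to the next, we tighten $\bar s$ and $\bar z$. For each $i$, let $m_i$ be the maximum of $x_i-l_i$ over all pairs $(x,l)$ such that $l$ lies in the range allowed by $Q$ and

$$
Ax=b,\quad 0\le x-l\le\bar s,\quad\|x-x_0\|_\infty\le6r,\quad\langle x-l,z_0\rangle\le8r^2. \tag{1.13}
$$

This is a linear program. We then set

$$
\bar s_i^+=\max(m_i,\ \mu_k/\bar z_i),\qquad\bar z_i^+=\mu_k/\bar s_i^+. \tag{1.14}
$$

These vectors determine side lengths $\alpha_i^+$ and $\beta_i^+$ through (1.11) at level $k+1$. We denote by $R$ the box with these sides centred at the origin.

### 1.5 The algorithm

The following procedure receives a cell and a *target* $d_*\in Q$. It returns a certified minimizer for the data $d_*$, or returns an exit, or fails. It also fails if one of its subproblems is infeasible.

**Procedure at level $k$**

**Step 1: Test for criticality.** Compute a state at the centre. If the cell is not critical, return as an exit the point at distance $r$ from $y_0$ on the segment from $y_0$ to $x_0$. Otherwise, go to Step 2 if $k=K$, and to Step 3 if $k<K$.

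**Step 2: Examine a single face.** Let $x_1$ solve (1.3) for $(y_0,d_*)$. Let $\mathcal A$ be the affine set defined by $Ax=b$ and by the bounds active at $x_1$, taken as equations. Use the first of the following cases that applies.

- (a) If $\|x_1-y_0\|\ge r$, let $\hat y$ be the point at distance $r$ from $y_0$ towards $x_1$.
- (b) If $\langle v,H(x_1)v\rangle\le\gamma/(4r)$ for some unit vector $v$ parallel to $\mathcal A$, choose its sign so that $\langle\nabla f_{d_*}(x_1),v\rangle\le0$. Let $\hat y$ be the point where the ray from $x_1$ along $v$ leaves $\mathcal B$.
- (c) Otherwise $f_{d_*}$ is strongly convex on $\mathcal A\cap\mathcal B$ (see Lemma 5). If its restriction to $\mathcal A$ has a stationary point in $\mathcal B$, let $\hat y$ be this point. If not, let $\hat y\in\mathcal A$ be a boundary point of $\mathcal B$ with $f_{d_*}(\hat y)\le f_{d_*}(x_1)$.

Compute a state at $(\hat y,d_*)$. If its multiplier shows that $\hat y$ is a certified minimizer, return $\hat y$ as such. Otherwise return $\hat y$ as an exit if (1.12) holds, and fail if it does not.

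**Step 3: Rescale.** Compute $\bar s^+$, $\bar z^+$ and $R$ as in Section 1.4.

**Step 4: Hide the target in a random walk.** Independently draw $\xi_1,\dots,\xi_N$ uniformly from $\{-2\gamma_+,2\gamma_+\}^n$, an index $T$ uniformly from $\{1,\dots,N\}$, and $\omega$ uniformly from $R$. Set

$$
w_t=\sum_{j<t}\xi_j,\qquad d_1=d_*-\omega-(w_T,0),\qquad d_t=d_1+(w_t,0),\qquad Q_t=d_t+R.
$$

**Step 5: Follow the walk.** Set $y_1=y_0$. For $t=1,2,\dots$, do the following.

- (a) Fail if $\|w_t\|>\epsilon^{3/2}\gamma$ or $Q_t\not\subseteq Q$.
- (b) If $y_t$ is an exit, return it. Otherwise fail if $\|y_t-y_0\|>r/2$.
- (c) Call the procedure at level $k+1$, with centre $y_t$, box $Q_t$ and vectors $\bar s^+$, $\bar z^+$. The target is $d_*$ if $t=T$, and a fresh uniform sample from $Q_t$ otherwise.
- (d) If $t=T$, return the minimizer if the call found one, and fail otherwise.
- (e) If the call returned an exit $\hat y_t$, let $y_{t+1}$ be whichever of $y_t+\frac12\xi_t$ and $\hat y_t+\frac12\xi_t$ has the smaller value of $\phi(\cdot,d_{t+1})$. Otherwise set $y_{t+1}=y_t+\frac12\xi_t$.

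**Algorithm**

Given the data $d$, set $\bar s=e/\epsilon$ and $\bar z=e/\epsilon^2$, so that (1.11) at level 0 gives $\alpha_i=\epsilon^2$ and $\beta_i=2\epsilon$. Place a box $Q$ with these sides so that the position of $d$ within it is uniformly random. Call the procedure at level 0 with $y_0=0$ and target $d$. Report the minimizer if one is returned, and failure otherwise.

### 1.6 Comments on the algorithm

1. Condition C2 has the form of the centrality condition of a primal-dual method. By C3, a bound is read accurately when its multiplier may be large, and a cost is read accurately when its variable may move far. The uncertainty in each datum then changes differences of $\phi$ by only $O(\tau)$.

2. The counting argument of Section 2 needs $\mu_{k+1}$ to be much smaller than $\alpha_i\beta_i$, which is at least $\tau_k^2/\mu_{k-1}$. If the initial $\bar s$ and $\bar z$ were kept throughout, this requirement would make $\log(1/\mu_k)$ grow geometrically with $k$. With the update (1.14) it grows like $k^3$.

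3. The artificial targets in Step 5(c) prevent the point $y_T$ from depending on the position of $d_*$ within $Q_T$. Minimizers found for these targets are discarded, and only their exits are used.

4. Every minimizer is verified before it is returned. The exit in Step 1 needs no verification, because moving $y$ towards $x_0$ decreases $\|x_0-y\|$ and so cannot raise $\phi(\cdot,d_0)$ above $\phi(y_0,d_0)$.

### 1.7 Properties of the algorithm

We first establish the estimates that hold within a cell.

**Lemma 1** *In any cell, the following properties hold.*

*(i) Any two states satisfy $\|x-x'\|\le6r$ and $\langle s,z'\rangle+\langle s',z\rangle\le8r^2$.*

*(ii) For $y,y'\in\mathcal B$, the difference $\phi(y,d)-\phi(y',d)$ varies by at most $9n\tau$ as $d$ ranges over $Q$.*

*(iii) If the cell is critical, every state satisfies $\|x-y\|\le8r$. Consequently $\phi(\cdot,d)$ is Lipschitz on $\mathcal B$ with constant $16r$, for every $d\in Q$.*

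**Proof.** By C2 and C3 we have $\alpha_i=\tau\bar s_i/\mu_{k-1}\le\bar s_i$. Hence any two states satisfy $|\Delta x_i|\le2\bar s_i$ and $|\Delta z_i|\le\bar z_i$. If $(\Delta c,\Delta l)$ is the difference of any two points of $Q$, then (1.11) gives

$$
|\langle\Delta l,\Delta z\rangle|\le n\tau,\qquad|\langle\Delta c,\Delta x\rangle|\le2n\tau+\epsilon\gamma\|\Delta x\|_1. \tag{1.15}
$$

Since $\|\Delta y\|\le2r$, the right-hand side of (1.6) is at most

$$
3n\tau+(4r+\epsilon\gamma\sqrt n)\|\Delta x\|\le r^2+5r\|\Delta x\|.
$$

Both parts of (i) follow.

To prove (ii), move between two points of $Q$ by changing first $c$ and then $l$, each along a segment. On the first segment, the derivative of $\phi(y,\cdot)-\phi(y',\cdot)$ is $\langle\Delta c,x-x'\rangle$. This is at most $8n\tau$ in absolute value, by (i) and (1.15). On the second segment, both terms are convex with bounded subgradients, and hence Lipschitz. The derivative of their difference is almost everywhere $\langle\Delta l,z-z'\rangle$, which is at most $n\tau$ in absolute value. Integration gives (ii).

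Finally, (iii) follows from $\|x-y\|\le\|x-x_0\|+\|x_0-y_0\|+\|y_0-y\|$ and $\nabla_y\phi=2(y-x)$. $\square$

The next lemma shows that the recursion is consistent.

**Lemma 2** *If the procedure receives a cell of level $k$, every call in Step 5(c) receives a cell of level $k+1$, whose states are states of the original cell. Furthermore,*

$$
\alpha_i^+\le\epsilon^2\alpha_i\qquad\text{and}\qquad\beta_i^+\le\epsilon^2\beta_i. \tag{1.16}
$$

**Proof.** By Lemma 1(i), every state satisfies (1.13), and so has $s_i\le m_i\le\bar s_i^+$.

Now let $(x,l)$ be any feasible pair for (1.13), let $s=x-l$, and let $(y',d',x',z')$ be any state. Write $d_0=(c_0,l_0)$. Since $\langle s_0,z_0\rangle=0$,

$$
\langle s,z'\rangle=\langle x-x_0,z'-z_0\rangle-\langle l-l_0,z'-z_0\rangle+\langle s,z_0\rangle+\langle s_0,z'\rangle.
$$

The last three terms contribute at most $n\tau+16r^2$. By (1.4), the first term equals

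$$
\big\langle x-x_0,\ g(x')-g(x_0)+2(x'-x_0)-2(y'-y_0)\big\rangle+\langle x-x_0,c'-c_0\rangle.
$$

The first of these inner products is at most $(6\sqrt n\,r)(20r)$. The second is at most $8n\tau$, because $|[x-x_0]_i|\le\min(2\bar s_i,6r)$. Thus

$$
\langle s,z'\rangle\le137nr^2\le\mu_k,
$$

and therefore $m_iz_i'\le\mu_k$. Together with $z_i'\le\bar z_i$, this gives $z_i'\le\bar z_i^+$.

The tests in Steps 5(a) and 5(b) ensure that the new ball and box lie within $\mathcal B$ and $Q$. Hence C1 holds for the new cell, while C2 and C3 hold by construction.

It remains to prove (1.16). From (1.14) and $\mu_k\le\mu_{k-1}$, we have $\bar s^+\le\bar s$ and $\bar z^+\le\bar z$. The ratios $\bar s_i/\bar s_i^+$ and $\bar z_i/\bar z_i^+$ are thus at least one, and their product is $\mu_{k-1}/\mu_k$. So each is at most $\mu_{k-1}/\mu_k$. By (1.9),

$$
\frac{\tau_{k+1}}{\tau_k}\,\frac{\mu_{k-1}}{\mu_k}=\epsilon^2\,\frac{\tau_{k+1}}{\mu_{k+1}}\,\frac{\tau_k}{\mu_k}\le\epsilon^2.
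$$

Since also $\gamma_+\le\epsilon^2\gamma$, we obtain (1.16). $\square$

## 2 Smoothed complexity

The analysis has two parts. We first show that the logarithm of our bound on the number of active sets in a cell is halved from one level to the next, with high probability, until a single active set remains. We then show that few of the calls made along the random walk can return an exit. Since the true target is assigned to a random call, that call is likely to return a minimizer.

Set $j_0=j_1=j_2=n$ and $j_{k+1}=\lfloor j_k/2\rfloor$ for $k\ge2$, so that $j_K=0$. A critical cell of level $k$ is *regular* if its states have at most $(n+1)^{2j_k}$ distinct active sets and, when $k=K$, they all satisfy $s+z>0$. A cell that is not critical is always called regular. Note that every cell of level at most two is regular.

It is convenient to study Step 5 in a simpler experiment, which we call the *free run*. In it, $d_1$ is uniform on $Q$ and independent of the $\xi_t$, and every call receives a fresh uniform target. Step 5(d) is omitted, and the loop continues up to $t=N$ unless it is stopped in Step 5(a) or 5(b).

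We begin with an elementary estimate.

**Lemma 3** *Let $u$ be uniform on a translate of $[0,1]^p$, and let $W$ be an affine subspace of codimension at least $q$. The probability that $u$ lies within distance $\rho$ of $W$ in the maximum norm is at most $(2p\rho)^q$.*

**Proof.** Choose $q$ independent equations satisfied on $W$. Multiply them by the inverse of a $q\times q$ submatrix whose determinant is largest in absolute value. The new coefficient matrix contains the identity, and all its entries are at most one in absolute value, by Cramer's rule.

At a point within distance $\rho$ of $W$, each equation has residual at most $p\rho$. Once the other $p-q$ coordinates are fixed, each of the $q$ selected coordinates is therefore confined to an interval of length $2p\rho$. $\square$

We can now show that regularity is inherited.

**Lemma 4** *Consider the free run in a regular critical cell of level $k<K$. For each $t$, the probability that call $t$ is made and receives a cell that is not regular is at most $128n^6\epsilon$.*

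**Proof.** We may assume that $k\ge2$, and need only consider calls whose cell is critical. Say that index $i$ is *doubtful* in a state if

$$
s_i\le\epsilon\alpha_i\qquad\text{and}\qquad z_i\le\epsilon\beta_i,
$$

where $\alpha_i$ and $\beta_i$ are the sides of the box $Q$ of level $k$.

Suppose first that every state of the new cell has at most $j_{k+1}$ doubtful indices. For two such states, Lemma 1(i), (1.9) and (1.11) give

$$
s_iz_i'\le8r_+^2\le\mu_{k+1}=\epsilon^2\tau^2/\mu_{k-1}\le(\epsilon\alpha_i)(\epsilon\beta_i). \tag{2.1}
$$

If $i$ is active in the second state but not in the first, then $z_i=0$ and $s_i'=0$. By (2.1), $i$ is then doubtful in at least one of the two states. Any two active sets thus differ in at most $2j_{k+1}$ indices, and so there are at most $(n+1)^{2j_{k+1}}$ of them. If $k+1=K$, no index is doubtful, which implies that $s+z>0$. The new cell is therefore regular.

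It remains to bound the probability that some state of the new cell has a set $J$ of $q=j_{k+1}+1$ doubtful indices. Let $I$ be the active set of this state. By Lemma 2, $I$ is one of the at most $(n+1)^{2j_k}\le(n+1)^{4q}$ active sets of the original cell. This family is fixed before $d_1$ is drawn.

Let $W(I,J)\subseteq\mathbf R^{2n}$ consist of the points

$$
\big(z+A^T\lambda-g(x_0)-H(x_0)(x-x_0),\ \ x-s\big),
$$

where $Ax=b$, $\lambda$ is arbitrary, $s$ vanishes on $I\cup J$, and $z$ vanishes outside $I\setminus J$. The vectors $x$ and $A^T\lambda$ together have $n$ degrees of freedom, whatever the rank of $A$. The vectors $s$ and $z$ together have $n-q$. Hence $W(I,J)$ is an affine subspace of codimension at least $q$.

The state under consideration gives a point of $W(I,J)$ if we set $s_i$ and $z_i$ to zero for $i\in J$. By (1.4), AS1 and Lemma 1, this point differs from the data of the state by at most $\epsilon\alpha_i$ along $l_i$, and by at most

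$$
\epsilon\beta_i+\tfrac12(6r)^2+16r_+\le(\epsilon+18\epsilon^4+16\epsilon^2)\beta_i
$$

along $c_i$. Here we have used (1.9), (1.10) and $\beta_i\ge\epsilon\gamma$. In view of (1.16), the centre $d_t$ then lies within distance $2\epsilon$ of $W(I,J)$ in the maximum norm, once the coordinates are scaled to make $Q$ a unit cube.

This last event involves $d_t$ only, and not the point $y_t$. Given the $\xi_j$, the vector $d_t$ is uniform on a translate of $Q$. Lemma 3 and a union bound over $I$ and $J$ now bound the required probability by

$$
(n+1)^{4q}\,n^q\,(8n\epsilon)^q\le(128n^6\epsilon)^q\le128n^6\epsilon.\qquad\square
$$

At the last level, regularity is enough to guarantee success.

**Lemma 5** *The procedure does not fail in a regular cell of level $K$, whatever the target $d_*\in Q$.*

**Proof.** We may assume that the cell is critical. All its states then have the same active set, and their multipliers vanish outside this set. Therefore, for every $y\in\mathcal B$, the solution of (1.3) with data $d_*$ also minimizes $f_{d_*}(x)+\|x-y\|^2$ over the whole of $\mathcal A$. In particular,

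$$
\phi(y,d_*)\le f_{d_*}(y)\quad\text{for }y\in\mathcal A\cap\mathcal B,\qquad\text{while}\qquad f_{d_*}(x_1)\le\phi(y_0,d_*). \tag{2.2}
$$

By Lemma 1(ii) and the inequality $10n\tau\le\gamma r/4$, a boundary point $\hat y$ of $\mathcal B$ is an exit provided that

$$
\phi(\hat y,d_*)\le\phi(y_0,d_*)+\tfrac12\gamma r+\tau. \tag{2.3}
$$

In case (a) of Step 2, we have $\phi(\hat y,d_*)\le\phi(y_0,d_*)$, and (2.3) holds.

In case (b), the step from $x_1$ has length at most $2r$. Taylor's theorem and (1.10) give

$$
f_{d_*}(\hat y)-f_{d_*}(x_1)\le\tfrac12\gamma r+\tfrac43r^3\le\tfrac12\gamma r+\tau,
$$

and (2.3) follows from (2.2).

In case (c), AS1 shows that the curvature of $f$ along $\mathcal A$ is at least $\gamma/(4r)-2r$ throughout $\mathcal B$. This is positive by (1.10), which proves the strong convexity claimed in Step 2. If there is no stationary point in $\mathcal B$, the minimum over $\mathcal A\cap\mathcal B$ is attained on the boundary of $\mathcal B$. The required point $\hat y$ then exists, and (2.2) again gives (2.3).

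If instead $\hat y$ is stationary on $\mathcal A$, it minimizes the strongly convex function $f_{d_*}(x)+\|x-\hat y\|^2$ over $\mathcal A$. The state at $(\hat y,d_*)$ thus has $x=\hat y$. Conditions (1.4) and regularity give (1.2), and so $\hat y$ is a certified minimizer. $\square$

We next turn to the random walk. An exit at the lower level need not decrease the merit function. The point of the following lemma is that the next step of the walk turns each exit into an expected decrease.

**Lemma 6** *Consider the free run in a critical cell of level $k<K$.*

*(i) With probability at least $1-4n\epsilon-8n\sqrt\epsilon$, we have $\|w_t\|\le\epsilon^{3/2}\gamma$ and $Q_t\subseteq Q$ for all $t\le N$.*

*(ii) The probability of failure in Step 5(b) is at most $4\epsilon^2$.*

*(iii) The expected number of calls that return an exit is at most $8\epsilon N$.*

**Proof.** By (1.9), $\mathbf E\|w_N\|^2\le4n\epsilon^4\gamma^2$. Doob's maximal inequality shows that the bound on $\|w_t\|$ fails for some $t$ with probability at most $4n\epsilon$. When this bound holds, $|[w_t]_i|\le\sqrt\epsilon\,\beta_i$.

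Except with probability $8n\sqrt\epsilon$, each coordinate of $d_1$ is at least $2\sqrt\epsilon$ side lengths away from the boundary of $Q$. Together with (1.16), this proves (i).

If call $t$ is made and returns an exit, define

$$
G_t=\max\big(0,\ \phi(y_t,d_t)-\phi(\hat y_t,d_t)-\langle\xi_t,\hat y_t-y_t\rangle\big).
$$

Set $G_t=0$ in all other cases. Define also

$$
M_t=\sum_j\big\langle\xi_j,\ y_j-y_0-\tfrac12w_j\big\rangle,
$$

where the sum is over the calls $j<t$ that are made. By (1.5), Step 5(e) and induction, whenever $y_t$ is defined we have

$$
X_t\stackrel{\rm def}{=}\phi(y_t,d_t)-\phi(y_0+\tfrac12w_t,d_t)=M_t-\sum_{j<t}G_j. \tag{2.4}
$$

The vector $\xi_j$ is independent of everything up to and including the outcome of call $j$. Moreover, $\|y_j-y_0-\frac12w_j\|\le r$ when this call is made. Hence $M_t$ is a martingale with variance at most $4N\gamma_+^2r^2=4\epsilon^2\tau^2$. Writing $M_*=\max_t|M_t|$, Doob's inequalities give

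$$
\Pr(M_*>\tau)\le4\epsilon^2,\qquad\mathbf EM_*\le4\epsilon\tau. \tag{2.5}
$$

Suppose that pass $t$ reaches Step 5(b). Then $y_t\in\mathcal B$, since $\|y_t-y_0\|\le r/2+r_++\sqrt n\,\gamma_+$. Parts (ii) and (iii) of Lemma 1 give

$$
\big|X_t-[\phi(y_t,d_0)-\phi(y_0,d_0)]\big|\le9n\tau+8r\|w_t\|\le10n\tau. \tag{2.6}
$$

If $M_*\le\tau$, then (2.4) and (2.6) imply that

$$
\phi(y_t,d_0)-\phi(y_0,d_0)\le11n\tau<\tfrac14\gamma r.
$$

In that case $y_t$ is an exit whenever $\|y_t-y_0\|>r/2$. Statement (ii) now follows from (2.5).

To prove (iii), let $L$ be the last call made, if there is one. The point $y_L$ is not an exit, so that $X_L\ge-\gamma r/2$ by (1.12) and (2.6). Lemma 1(iii) and (1.9) give

$$
G_L\le(16r+\|\xi_L\|)\,r_+\le18\epsilon^3\gamma r.
$$

It then follows from (2.4) and (2.5) that

$$
\mathbf E\sum_tG_t\le4\epsilon\tau+\tfrac12\gamma r+18\epsilon^3\gamma r\le\gamma r. \tag{2.7}
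$$

On the other hand, condition on the history up to a call $t$ that returns an exit, and put

$$
a=\phi(y_t,d_t)-\phi(\hat y_t,d_t),\qquad h=\|\hat y_t-y_t\|,\qquad U=\langle\xi_t,\hat y_t-y_t\rangle.
$$

By (1.12) at level $k+1$, we have $a\ge\gamma_+(r_+/4-h)$. The variable $U$ is symmetric, with $\mathbf EU^2=4\gamma_+^2h^2$ and $\mathbf EU^4\le3(\mathbf EU^2)^2$. Hölder's inequality then gives $\mathbf E|U|\ge2\gamma_+h/\sqrt3\ge\gamma_+h$. Therefore

$$
\mathbf EG_t=\tfrac12\big(a+\mathbf E|a-U|\big)\ge\tfrac12\big(a+\mathbf E|U|\big)\ge\tfrac18\gamma_+r_+.
$$

Comparing this with (2.7), the expected number of exits is at most $8\gamma r/(\gamma_+r_+)=8\epsilon N$. $\square$

We now return from the free run to the procedure itself.

**Lemma 7** *Let $\pi_k$ be the supremum, over regular cells of level $k$, of the probability that the procedure fails when its target is uniform on $Q$. Then $\pi_k\le17n(K-k)\sqrt\epsilon$.*

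**Proof.** Lemma 5 gives $\pi_K=0$. Let $k<K$. We may assume that the cell is critical.

Given $T$, $\omega$ and the $\xi_t$, the vector $d_1$ of Step 4 is uniform on a translate of $Q$. Consider the modified experiment in which $d_1$ is instead uniform on $Q$, and the target is defined by $d_*=d_T+\omega$. The total variation distance between the two experiments is the probability, in the modified one, that $d_T+\omega\notin Q$. By Lemma 6(i), this is at most $4n\epsilon+8n\sqrt\epsilon$.

In the modified experiment, the target of call $T$ is a fresh uniform sample from $Q_T$, like the targets of the other calls. This experiment is therefore the free run, cut off at an independent uniform index $T$. It can fail in only four ways.

- It fails in Step 5(a) or 5(b). By Lemma 6, this has probability at most $4n\epsilon+8n\sqrt\epsilon+4\epsilon^2$.
- Call $T$ returns an exit. By Lemma 6(iii), this has probability at most $8\epsilon$.
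- Call $T$ receives a cell that is not regular. By Lemma 4, this has probability at most $128n^6\epsilon$.
- Call $T$ receives a regular cell and fails. This has probability at most $\pi_{k+1}$.

Since $\sqrt\epsilon\le10^{-3}n^{-5}$, we conclude that

$$
\pi_k\le\pi_{k+1}+16n\sqrt\epsilon+8n\epsilon+4\epsilon^2+8\epsilon+128n^6\epsilon\le\pi_{k+1}+17n\sqrt\epsilon.\qquad\square
$$

Our main result follows.

**Theorem 8** *Suppose that AS1–AS3 hold, let $A$ and $b$ be arbitrary, and let $\delta\in(0,1)$. There is an absolute constant $C$ such that the algorithm always stops after at most*

$$
\left(\frac{2n}{\sigma\delta}\right)^{C\log^3(2n)} \tag{2.8}
$$

*convex subproblems, Hessian evaluations and matrix factorizations. Any point that it reports is a certified minimizer of (1.1) for the given data $d$. Moreover,*

$$
\Pr(d\text{ is normalized and the algorithm fails})\le\delta, \tag{2.9}
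$$

*where the probability is taken over $d$ and the random choices of the algorithm.*

**Proof.** By (1.8),

$$
r_{k+1}/r_k=\epsilon^{5k+4}\,r_k/r_{k-1},
$$

so that $1/\tau_K\le\epsilon^{-O(K^3)}$. Since $\tau_0=1$, the total number of calls is at most

$$
(K+1)\prod_{k<K}N_k=\frac{K+1}{\epsilon^K\tau_K}.
$$

Each call requires $n+O(1)$ of the listed operations, and $O(1)$ more for each pass through Step 5. With (1.7), this proves (2.8). Reported points have been verified in Step 2.

We now prove (2.9). Call the initial box $Q$ *good* if the following hold for every $(c',l')\in Q$:

- $\|c'\|\le2$ and $\|l'\|_\infty\le2$;
- the feasible set lies in the ball of radius 3 about the origin;
- the feasible set contains a point $\tilde x\ge l'+\frac12\sqrt\epsilon\,e$.

Feasibility with the bounds $l+\sqrt\epsilon\,e$ implies feasibility with the bounds $l$. By AS3, the probability that the latter holds without the former is therefore at most $\sqrt{n\epsilon}/\sigma$.

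Outside this event, a normalized problem has a feasible point $\tilde x\ge l+\sqrt\epsilon\,e$. If $x$ is feasible for some $(c',l')\in Q$, then $x\ge l-\epsilon^2e$. Hence $(x+\tilde x)/2$ is feasible for $d$, which implies that $\|x\|\le3$. The other requirements follow from the size of $Q$, and so $Q$ is good.

We next check that a good box defines a cell of level 0. For any state with $\|y\|\le1/\epsilon$ and data $(c',l')\in Q$, we have $s_i\le5\le\bar s_i$. By (1.4), AS1 and AS2,

$$
\tfrac12\sqrt\epsilon\,\|z\|_1\le\langle z,\tilde x-l'\rangle=\langle g(x)+c'+2(x-y),\ \tilde x-x\rangle\le6\,(11+2/\epsilon).
$$

Thus $z_i\le26\epsilon^{-3/2}\le\bar z_i$, and C1 holds. Conditions C2 and C3 hold by construction. The cell is regular, as is every cell of level 0.

This cell has no exit. Indeed, the objective is at most $10.5$ in absolute value on the feasible set, and so

$$
\phi(y,d_0)-\phi(0,d_0)-\|y\|\ge-30+\max(0,\|y\|-3)^2-\|y\|\ge-34.
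$$

Since $\gamma_0=1$, condition (1.12) would require the left-hand side to be at most $-1/(4\epsilon)$. For a good box, the procedure therefore either returns a certified minimizer or fails.

Finally, write $d_0=d-\omega_0$, where $\omega_0$ is the random position of $d$ in the box, so that $\|\omega_0\|\le2\sqrt n\,\epsilon$. By AS3, the law of $(d_0,\omega_0)$ is within total variation distance $2\sqrt n\,\epsilon/\sigma$ of one in which $\omega_0$ is uniform and independent of $d_0$. Under the latter law the target is uniform on $Q$, given $Q$, and Lemma 7 applies.

Since $K\le3n$, the probability in (2.9) is at most

$$
\frac{\sqrt{n\epsilon}}{\sigma}+\frac{2\sqrt n\,\epsilon}{\sigma}+51n^2\sqrt\epsilon\le\frac{54n^2\sqrt\epsilon}{\sigma}\le\delta.\qquad\square
$$

## 3 Variants and further comments

### 3.1 Quadratic programs with a perturbed right-hand side

When $f$ is quadratic, (1.3) is a strictly convex quadratic program. Case (c) of Step 2 then requires only one linear system: we compute the minimizer on $\mathcal A$ and, if it lies outside $\mathcal B$, move towards it from $x_1$. A translation of the variables also lets us exchange the perturbation of the bounds for one of the right-hand side.

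**Corollary 9** *Consider the problem*

$$
\text{minimize }\ \tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{3.1}
$$

*where $H$ is symmetric, $\|H\|\le1$, $\|A\|\le1$, and the pair $(b,c)$ is $\sigma$-spread with $\sigma\in(0,1]$. Let $E$ be the event that $\|c\|\le\frac12$ and that the feasible set is a nonempty subset of the ball of radius $\frac12$ about the origin. There is an algorithm for which*

$$
\Pr(E\text{ holds and no certified minimizer is found})\le\delta.
$$

*It solves a number of linear programs, convex quadratic programs and linear systems bounded by an expression of the form (2.8).*

**Proof.** Set $\sigma'=\sigma\delta/(10\sqrt n)$, and draw independent centred Gaussian vectors $l$ and $u$ with covariance $\sigma'^2I$. The substitution $\tilde x=x+l$ turns (3.1) into (1.1), with right-hand side $\tilde b=b+Al$ and cost $\tilde c=c-Hl$. It preserves certified minimizers.

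Put $\hat c=\tilde c-u$. The pair $(\tilde b,\hat c)$ is obtained from $(b,c)$ by an independent shift of expected length at most $3\sqrt n\,\sigma'$. Up to total variation distance $3\sqrt n\,\sigma'/\sigma=0.3\delta$, we may therefore suppose that $(\tilde b,\hat c)$ is independent of $(l,u)$.

Given $(\tilde b,\hat c)$, the data $(\hat c+u,l)$ are then Gaussian and $\sigma'$-spread. We apply Theorem 8 with $\sigma'$ and $\delta/2$. On $E$, the new problem is normalized unless $\|l\|>\frac12$, and this has probability at most $2\sqrt n\,\sigma'\le0.2\delta$. The three contributions add up to at most $\delta$. $\square$

### 3.2 Scaling

Suppose that the Hessian is bounded by $L_1$ and has Lipschitz constant $L_2$. Suppose also that $\|c\|\le L_0$, that $\|l\|_\infty\le D$, and that the feasible set lies in the ball of radius $D$ about the origin. Dividing the variables by $D$ and the objective by $\max(L_0D,L_1D^2,L_2D^3)$ produces a normalized problem satisfying AS1. The parameter $\sigma$ is then the size of the perturbation relative to these scales. No singular value or subdeterminant of $A$ is involved.

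### 3.3 The primal-dual matrix near the computed point

Let $x_*$ be a certified minimizer, with multiplier $z_*$ and active set $I$. By Finsler's lemma, the matrix $H(x_*)+\rho\sum_{i\in I}e_ie_i^T$ is positive definite on the nullspace of $A$ for all large $\rho$, where $e_i$ is the $i$-th coordinate vector.

By strict complementarity, $z_i/s_i$ tends to infinity for $i\in I$ as an interior pair $(x,z)$ approaches $(x_*,z_*)$. The primal-dual matrix $H(x)+\operatorname{diag}(z_i/s_i)$ is therefore second-order sufficient, in the sense of Conn, Gould and Toint (1996), at all interior pairs close enough to the computed solution.

## 4 Conclusion

We have shown that a certified local minimizer of a smooth nonconvex problem over a polytope can be found, with high probability, by solving quasi-polynomially many convex subproblems, once the costs and the bounds have been randomly perturbed. The bound is uniform over all constraint matrices. This uniformity comes from a primal-dual scaling, which matches the accuracy of each datum to the size of its complementary variable.

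The result has limits. The bound is quasi-polynomial rather than polynomial. It allows a probability of failure, and does not bound the expected work needed to succeed on every instance. The proof requires that the constraints be perturbed as well as the costs, and we have not analysed inexact solution of the subproblems.

The algorithm is also not an interior point method, and its constants are far too large for numerical use. Whether a primal-dual barrier iteration with a practical treatment of negative curvature admits a comparable guarantee, free of condition numbers, is not settled here.

## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, **195**, 783–792, 2022.

O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. *In* 'Proceedings of the 49th ACM Symposium on Theory of Computing', 2017.

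R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, **35**(4), 855–881, 2006.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. A primal-dual algorithm for minimizing a nonconvex function subject to bound and linear equality constraints. Report 96/9, Facultés Universitaires ND de la Paix, Namur, Belgium, 1996.

D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. *In* 'Proceedings of the 26th Conference on Learning Theory', 2013.

J. Dunagan, D. A. Spielman, and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming*, **126**, 315–350, 2011.

M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, **13**(2), 2017.

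J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *In* 'Proceedings of the 56th ACM Symposium on Theory of Computing', 2024. Also arXiv:2311.13738.

A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968.

G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Mathematical Programming*, **178**, 263–299, 2019.

J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. *In* 'Proceedings of the 48th IEEE Symposium on Foundations of Computer Science', 2007.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, **93**, 273–299, 1965.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, **39**(2), 117–129, 1987.

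D. A. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Mathematical Programming*, **97**, 375–404, 2003.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, **51**(3), 385–463, 2004.

J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, **4**(4), 425–430, 1979.

S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, **74**, 79–120, 1996.

Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Mathematical Programming*, **80**, 195–211, 1998.
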